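# Multi-label Attackability Has Cubic Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The attackability of a multi-label classifier is the expected fraction of its labels that a single bounded perturbation can make wrong. We ask how much data is needed to measure it and to minimize it. For linear classifiers with $d$ features, $m$ labels and rank $R$, uniform estimation to accuracy $\varepsilon$ takes $\Theta(dR^2/\varepsilon^2)$ examples when $m=O(d)$. The same holds for every $m$ up to a factor $\log^3(1/\varepsilon)$. In contrast, $O(d/\varepsilon^2)$ examples suffice if there is no attack, or if each label is attacked separately. Thus a $d\times d$ linear classifier has sample complexity $\Theta(d^3)$ at constant accuracy, a factor $d$ above its number of parameters. Up to logarithms, the lower bound extends to every training algorithm that returns a rank-$R$ linear classifier. The lower bounds treat the perturbation as a proof that is checked by the labels.

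## 1 Introduction

A malware scanner reports many behaviours of one application, and an image tagger reports many objects in one picture. An attacker of either system submits one modified input, which must fool all the targeted labels together. Yang, Han and Zhang (2021a) call the largest number of labels that can be fooled in this way the **attackability**. They use its average over a sample to compare classifiers, and they recommend low-rank regularization and adversarial training to reduce it.

Both uses rely on the sample being representative. Their generalization bound concerns a Euclidean surrogate loss, which leaves open a question about the label count itself: **how many examples are needed before the attackability seen on a sample can be trusted?** We divide it in two:

- How does the cost of estimating attackability depend on the dimension, the rank and the number of labels?
- Can a training algorithm find a nearly least attackable low-rank classifier at a smaller cost?

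There are two difficulties. First, the maximum over perturbations stands outside the average over labels, so the labels cannot be analysed one at a time. Second, a lower bound at constant accuracy must move a constant fraction of the labels. A construction that encodes information in whether *all* labels can be fooled is insufficient, because the attacker can give up a few labels at almost no cost.

Our contributions are as follows.

- We bound the uniform estimation error by $\tilde O(\sqrt{dR^2/n})$ for $n$ examples, with no dependence on the number of labels and no norm or margin assumption (Theorem 1).
- We prove a lower bound $\Omega(\min\{1,\sqrt{dR^2/n}\})$ for every estimator, every rank and every positive attack budget (Theorem 2). The bounds agree up to constants when $m=O(d)$, and for all $m$ at constant accuracy.
- We prove the same lower bound, up to a factor $\log^3R$, for every learner with rank-$R$ linear outputs (Theorem 3). This includes rank-constrained adversarial training.

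## 2 Related works

**Multi-label attacks.** Song et al. (2018) designed targeted multi-label attacks. The risk bound of Yang, Han and Zhang (2021a) contains terms of order $\sqrt{R/n}$ and $m/\sqrt n$. Their later work (2021b) bounds the adversarial hinge risk by conditional mutual information. A shared perturbation also arises in attacks on mixtures of classifiers (Perdomo and Singer 2019; Dbouk and Shanbhag 2022). For the label count, we know of no earlier sample lower bound beyond the $\Omega(d/\varepsilon^2)$ inherited from one label.

**Sample complexity of robustness.** A norm-bounded attack does not increase the VC dimension of a single halfspace (Cullina, Bhagoji and Mittal 2018). Norm-based bounds are available for Lipschitz and margin losses (Yin, Ramchandran and Bartlett 2019; Xiao et al. 2024). Proper robust learning can fail for specially constructed VC classes (Montasser, Hanneke and Srebro 2019), whereas improper single-label learners achieve sample complexity linear in the VC dimension (Montasser 2026; Hanneke and Shaeiri 2026). For semialgebraic classes, real algebraic geometry gives general upper bounds (Goldberg and Jerrum 1995; Filmus et al. 2026). Direct sign counting gives a bound of order $R^2(d+m)$ in our setting, up to logarithms. We remove the dependence on $m$ and show that the factor $R^2$ is necessary.

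**Techniques.** Subsampling labels adapts the subsampling of voters by Schapire et al. (1998). Reading many bits from one real parameter is a classical route to VC lower bounds for deep networks (Bartlett, Maiorov and Meir 1998). Here the attacker performs the computation that depth performs there. We also use expander codes (Sipser and Spielman 1996) and the Vandermonde amplification of linear equations (Arora et al. 1997).

## 3 Sample Complexity of Attackability

**Notations and Problem Definition.** An example is a pair $(x,y)\in\mathbb R^d\times\{-1,1\}^m$. A classifier has scores $h_j(x)=\langle w_j,x\rangle+b_j$ for $j\in[m]$. For $1\le R\le\min\{d,m\}$, let $\mathcal H_R$ contain the classifiers whose weight matrix has rank at most $R$. Let $\mathcal H_R^0$ be the subclass with zero biases.

Following Yang, Han and Zhang (2021a), label $j$ is *wrong* at $x$ if $y_jh_j(x)\le0$, and *right* otherwise. The attack budget is $\mu>0$. Norms are Euclidean unless stated otherwise, $e_i$ is a standard basis vector, and $c,C$ in bounds denote positive absolute constants.

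**Definition 1.** The attackability of $h$ at an example is

$$\ell_h(x,y)=\frac1m\max_{\|r\|\le\mu}\#\{j:y_jh_j(x+r)\le0\}.$$

Its expectation under a distribution $P$ is $A_P(h)$. Its average over $n$ independent examples from $P$ is $\hat A(h)$. We write

$$\varepsilon_n=\min\{1,\sqrt{dR^2/n}\}.$$

### 3.1 Bounds for Estimating Attackability

**Theorem 1. [Upper bound for any number of labels]** *Let $m_*=\min\{m,\ R\ln^3(e+n/R^3)\}$. For every $P$,*

$$\mathbb E\sup_{h\in\mathcal H_R}|A_P(h)-\hat A(h)|\le C\sqrt{\frac{R^2(d+m_*)}{n}}.$$

**Theorem 2. [Lower bound for every estimator]** *For all $1\le R\le\min\{d,m\}$, $n\ge1$ and $\mu,\mu_x>0$, there is a finite set $\mathcal G\subset\mathcal H_R$ with the following properties. The suprema range over distributions supported on $\|x\|\le\mu_x$.*

1. *Every rule that selects $\hat h\in\mathcal G$ from $n$ examples satisfies*
$$\sup_P\Big[\mathbb EA_P(\hat h)-\min_{h\in\mathcal G}A_P(h)\Big]\ge c\,\varepsilon_n.$$
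2. *Every estimator $\tilde A$ computed from $n$ examples satisfies*
$$\sup_P\mathbb E\max_{h\in\mathcal G}|\tilde A(h)-A_P(h)|\ge c\,\varepsilon_n.$$

All proofs are in the Supplementary.

**Remark 1.** We draw four conclusions.

1) *The factor $R^2$ comes from sharing the perturbation.* If each label has its own perturbation, the loss is the average over $j$ of the indicators of $y_jh_j(x)\le\mu\|w_j\|$. Each is a halfspace in $(y_jx,y_j)$. The VC bound, averaged over $j$, gives uniform error $O(\sqrt{d/n})$ at every rank. The case $\mu=0$ is the clean Hamming loss.

2) *Parameter counting gives the wrong answer.* For $d=m=R$ there are $d^2+d$ parameters, but the sample complexity is $\Theta(d^3/\varepsilon^2)$ for all $\varepsilon$ below an absolute constant. A bound on the spectral norm does not help, since rescaling the scores leaves $\ell_h$ unchanged.

3) *The result also covers randomized ensembles.* All examples in Theorem 2 have $y=(-1,\dots,-1)$. On such examples $\ell_h$ is the adversarial loss of a uniform mixture of $m$ binary linear classifiers.

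4) *The extra factor requires precise weights.* Suppose the biases and the entries of a rank-$R$ factorization come from a fixed set of $2^\tau$ numbers, with $\tau\ge1$. Then Theorem 1 holds with $R\tau$ in place of $R^2$. When $m=O(d)$, the hard classifiers therefore need $\Omega(R)$ bits per parameter.

### 3.2 Bound for Minimizing Attackability

Theorem 2 does not yet constrain a learner that may use the whole class. Such a learner might avoid $\mathcal G$ and find a better classifier elsewhere. The next theorem excludes this for suitable distributions.

**Theorem 3. [Lower bound for every low-rank learner]** *Let $R\ge270$, $d\ge2R$ and $m\ge CR\ln R$. For every $\mu>0$ and $n\geq1$, every possibly randomized learner with output $\hat h\in\mathcal H_R^0$ satisfies*

$$\sup_P\Big[\mathbb EA_P(\hat h)-\inf_{h\in\mathcal H_R^0}A_P(h)\Big]\ge\frac{c\,\varepsilon_n}{\ln^3R}.$$

*The same bound holds if the attack uses any other norm. It also holds if the benchmark $h$ is attacked with any fixed budget larger than that used against $\hat h$.*

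**Remark 2.** By Theorems 1 and 3, exact minimization of $\hat A$ over $\mathcal H_R^0$ is minimax optimal among these learners, up to logarithms, for Euclidean attacks. Allowing a tolerance in the budget, in the sense of Ashtiani, Pathak and Urner (2023), does not lower the cost. Unlike Theorem 2, Theorem 3 uses inputs whose norms are very large compared with $\mu$.

## 4 Perturbations as Proofs

### 4.1 Problem Reformulation

A *constraint* is a condition $|f(z)|\le\theta$, where $f$ is affine and $\theta\ge0$. An equation is a constraint with $\theta=0$. Given a slack $\eta>0$, we represent a constraint by two labels with true value $-1$ and scores

$$\theta+\eta+f(z),\qquad\theta+\eta-f(z).\tag{1}$$

Both labels are wrong if $|f(z)|\le\theta+\eta$. Otherwise exactly one is right. The attacker therefore tries to violate as few relaxed constraints as possible. A small slack does not change this problem.

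**Lemma 1.** *Let $\Omega$ be a compact set or an affine subspace. Suppose that every point of $\Omega$ violates at least $v$ constraints of a finite list. Then this remains true after every width $\theta$ is increased by a sufficiently small positive amount.*

The *expansion* of functions $f_1,\dots,f_k$ is the list of $2k$ functions

$$\sum_{l=1}^kt^{l-1}f_l,\qquad t\in\Big\{\frac1{2k},\frac2{2k},\dots,1\Big\}.$$

Vandermonde matrices are invertible, so any $k$ of these have the same span as $f_1,\dots,f_k$. Hence a point that violates one of the equations $f_l=0$ violates more than $k$ equations of the expansion.

### 4.2 Robust Discrete Choices

The equations $s_j=0$ and $s_j=1$ reward the attacker for making $s_j$ Boolean. The attacker could still give up one coordinate and use it as a free real number. A code prevents this.

**Lemma 2.** *Let $p\ge1$, $N=16p$ and $q=\lfloor p/4000\rfloor+1$. There are $H\in\mathbb Z^{p\times N}$ and $\sigma\in\mathbb Z^p$ such that the real solutions of $Hs=\sigma$, called codewords, have the following properties.*

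*(a) Every string in $\{0,1\}^p$ is the prefix of a codeword in $\{0,1\}^N$.*

*(b) The set $\mathcal C$ of codewords with fewer than $q$ coordinates outside $\{0,1\}$ is a finite subset of $\mathbb Z^N$.*

For Theorem 2, these tools confine the nearly optimal attacks to a finite set of exponential size in a space of dimension $\Theta(R)$. At each of $\Theta(dR)$ base inputs, the classifier chooses which point of this set is nearest, and places it at distance almost exactly $\mu$. That choice stores $\Theta(R)$ bits. A small displacement of the input reads any one of them, by moving the nearest point into or out of reach.

For Theorem 3, the perturbation proves a statement about one binary digit of a weight. Additional examples force every competitive low-rank classifier to check these proofs.

## 5 Conclusion

Sharing one perturbation among the labels raises the sample complexity of rank-$R$ linear classifiers from order $d$ to order $dR^2$. Low rank thus has a worst-case statistical benefit under joint attack that it does not have for the clean Hamming loss. Our results are worst-case statements, and we have not optimized their constants. It remains open whether the logarithms in Theorems 1 and 3 are necessary, and how much a learner can save by returning a classifier outside the rank-$R$ class.

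# Supplementary

## A Proof of Theorem 1

We use three standard facts. For the first two, see van der Vaart and Wellner (1996). The third is Warren's bound in the form of Goldberg and Jerrum (1995).

- **(F1)** For a set family of VC dimension at most $v\ge1$ and $k$ independent draws, the largest deviation of frequencies from probabilities has second moment at most $Cv/k$.
- **(F2)** Suppose that, in $L_2$ of every empirical measure, each $\varepsilon$-separated subset of a $[0,1]$-valued class has size at most $e^{E(\varepsilon)}$. Then the expected uniform deviation is at most $C\big(\alpha+n^{-1/2}\int_\alpha^1\sqrt{E(\varepsilon)}\,d\varepsilon\big)$ for every $\alpha\in[0,1]$.
- **(F3)** A list of $K\ge M$ polynomials of degree at most $\Delta$ in $M$ real variables has at most $(8e\Delta K/M)^M$ sign vectors in $\{-,0,+\}^K$.

Fix a sample and $\varepsilon\in(0,1]$. Consider $Q\ge2$ classifiers whose losses are $\varepsilon$-separated in the empirical $L_2$ norm $\|\cdot\|_n$.

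**Step 1: subsampling labels.** For a list $J$ of $k$ labels, let $\ell_{h,J}$ be the attackability computed from those labels alone, normalized by $k$. Fix $h,x,y$. As $r$ varies, the sets of wrong labels are cut out by homogeneous halfspaces from the points $y_j(w_j,h_j(x))$. These points span at most $R+1$ dimensions, so the family has VC dimension at most $R+1$. If $J$ consists of independent uniform labels, (F1) gives

$$\mathbb E_J\|\ell_h-\ell_{h,J}\|_n^2\le C_0R/k$$

for an absolute $C_0\ge1$.

Take $k=\lceil32C_0R/\varepsilon^2\rceil$. By Markov's inequality, each $h$ has $\|\ell_h-\ell_{h,J}\|_n\le\varepsilon/4$ with probability at least $1/2$. Hence some single $J$ yields at least $Q/2$ functions $\ell_{h,J}$ that are $\varepsilon/2$-separated. If this $k$ exceeds $m$, use $J=[m]$ and $k=m$ instead. In both cases

$$R\le k\le\min\{m,CR/\varepsilon^2\}.$$

**Step 2: subsampling examples.** Any two of the separated functions differ on at least a fraction $\varepsilon^2/4$ of the sample. Draw $t=\lceil8\varepsilon^{-2}\ln Q\rceil$ examples uniformly from the sample. The probability that some pair agrees on all of them is at most $\binom Q2e^{-t\varepsilon^2/4}<1$. So some $t$ examples distinguish all these functions.

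**Step 3: counting.** Write the $k\times d$ weight matrix of the retained labels as $W=UV$, with inner dimension $R$. Including biases, there are $M=R(k+d)+k$ parameters.

Given an optimal attack, replace it by the shortest perturbation that makes all the same labels wrong. This is the minimum-norm point of a closed polyhedron, so it lies in the span of the active normals. Choose a basis of these normals, indexed by $I$. Then $|I|\le R$, and the perturbation equals

$$r_I=-W_I^\top(W_IW_I^\top)^{-1}h_I(x),\qquad r_\emptyset=0.$$

Put $D_I=\det(W_IW_I^\top)$, with $D_\emptyset=1$. The value $\ell_{h,J}(x,y)$ is determined by the signs of

$$D_I,\qquad D_I(\mu^2-\|r_I\|^2),\qquad D_Ih_j(x+r_I),$$

over all $|I|\le R$ and all retained $j$. Here $\|r_I\|^2=h_I(x)^\top(W_IW_I^\top)^{-1}h_I(x)$. By the adjugate formula, all these expressions extend to polynomials of degree at most $6R$ in the parameters. There are $K\le(k+2)(ek/R)^R$ of them per example.

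Pad the list with $M$ constants and apply (F3):

$$Q/2\le\big(48eR(1+tK/M)\big)^M.$$

For $u=(\ln Q)/M$, this gives $u\le\ln(CRK/\varepsilon^2)+\ln(1+u)$. Since $\ln(1+u)\le1+u/2$ and $\ln K\le CR\ln(e/\varepsilon)$, we obtain

$$\ln Q\le CR^2\big(d+\min\{m,R/\varepsilon^2\}\big)\ln(e/\varepsilon).\tag{2}$$

**Step 4: chaining.** Use $m$ in (2) and $\alpha=0$ in (F2). This gives the bound $C\sqrt{R^2(d+m)/n}$. Alternatively, use $R/\varepsilon^2$ and $\alpha=\min\{1,\sqrt{R^3/n}\}$. This gives

$$C\sqrt{dR^2/n}+C\sqrt{R^3/n}\,\ln^{3/2}(e+n/R^3).$$

The smaller of the two bounds proves the theorem. ∎

For part 4 of Remark 1, replace Steps 2 and 3 by the direct count $Q/2\le2^{\tau M}$.

## B Proof of Lemma 1 and Lemma 2

**Lemma 1.** Consider a sublist with no solution in $\Omega$. The maximum of $|f|-\theta$ over this sublist is positive on $\Omega$. It attains its minimum, either by compactness or because minimizing it is a feasible linear program that is bounded below. There are finitely many such sublists. A slack below all their minima leaves each of them infeasible. ∎

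**Lemma 2.** For each of the $N$ columns, throw four balls independently and uniformly into the $p$ rows. Let $H_{ij}$ count the balls of column $j$ in row $i$.

Consider a set of $t$ columns, where $1\le t\le p/4000$. If no row receives exactly one of its $4t$ balls, they occupy at most $2t$ rows. The probability that this happens for some set of size $t$ is at most

$$\binom{16p}{t}\binom p{2t}\Big(\frac{2t}p\Big)^{4t}\le\Big(\frac{64e^3t}{p}\Big)^t\le3^{-t}.$$

These probabilities sum to less than one. Fix $H$ for which none of the events occurs. For every nonempty set $T$ of fewer than $q$ columns, some row then has exactly one nonzero entry in $T$, and that entry is $1$.

For Boolean $s$, the vector $Hs$ has nonnegative integer entries with sum at most $64p$. It takes at most $\binom{65p}p\le(65e)^p<2^{8p}$ values. So some value $\sigma$ has more than $2^{8p}$ Boolean preimages. Since $\sum_{l<p}\binom{16p}l\le(16e)^p<2^{8p}$, the Sauer–Shelah lemma shows that these preimages shatter $p$ coordinates. Moving those coordinates to the front proves (a).

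Let $s\in\mathcal C$. If its set $T$ of noninteger coordinates were nonempty, the row associated with $T$ would give a noninteger entry of $Hs$. Thus $s\in\mathbb Z^N$. The same row property shows that two codewords agreeing outside a set of fewer than $q$ coordinates are equal. So $s$ is determined by the positions of its non-Boolean coordinates and its Boolean values elsewhere. This proves (b). ∎

## C Proof of Theorem 2

### C.1 Reduction to Testing

Both lower bounds use the following form of Assouad's argument. Take $2D$ distinct examples $Z_{l,o}$, indexed by $l\in[D]$ and $o\in\{\pm1\}$. Put $\delta=\frac14\min\{1,\sqrt{D/n}\}$. For $\nu\in\{\pm1\}^D$, let $M_\nu$ give mass $(1+\delta o\nu_l)/(2D)$ to $Z_{l,o}$.

Given numbers $\ell_0$ and $\gamma>0$, define the loss pattern

$$\Lambda_\nu(Z_{l,o})=\ell_0+\gamma\,\mathbf 1[o\ne\nu_l].$$

With $d_H$ denoting Hamming distance, direct summation gives

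$$\mathbb E_{M_\nu}\Lambda_{\nu'}-\mathbb E_{M_\nu}\Lambda_\nu=\gamma\delta\,d_H(\nu',\nu)/D.\tag{3}$$

**Lemma 3.** *Let $P_\nu=\pi M_\nu+(1-\pi)F$, where $\pi\in(0,1]$ and the distribution $F$ are fixed. For every rule $\hat\nu$ based on $n$ examples from $P_\nu$, some $\nu$ has $\mathbb E\,d_H(\hat\nu,\nu)\ge D/4$.*

*Proof.* If $\nu,\nu'$ differ in one coordinate, convexity gives

$$\mathrm{KL}(P_\nu^n\|P_{\nu'}^n)\le\frac{n\delta}D\ln\frac{1+\delta}{1-\delta}\le\frac{3n\delta^2}D\le\frac3{16}.$$

By Pinsker's inequality, the total variation distance is below $1/2$. For uniform $\nu$, each coordinate is therefore estimated wrongly with probability at least $1/4$. ∎

For Theorem 2, it suffices to realize every pattern $\Lambda_\nu$ as the loss of some $h_\nu\in\mathcal H_R$, with $D\ge cdR^2$ and $\gamma\ge c$. Indeed, take $\mathcal G=\{h_\nu\}$ and $\pi=1$. Part 1 follows from (3) and Lemma 3. Part 2 follows because a minimizer of $\tilde A$ has excess attackability at most $2\max_{\mathcal G}|\tilde A-A_P|$.

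All true labels in this section are $-1$. If $R<206$, use the inputs $o\mu_xe_l$ for $l\in[d]$, and let all scores of $h_\nu$ equal $-\langle\nu,x\rangle-\mu\sqrt d$. This realizes the patterns with $D=d$, $\ell_0=0$ and $\gamma=1$.

From now on, let $p=\lfloor R/206\rfloor\ge1$, and take $N,q,H,\sigma,\mathcal C$ from Lemma 2. Note that $q\le p$.

### C.2 Storing a Matrix in Nearest Points

For each prefix in $\{0,1\}^p$, fix a Boolean codeword with that prefix. Let $c_a$ be the one with prefix $e_a$, for $a\in[p]$. Since $\mathcal C$ is finite, some linear functional $\varphi$ is injective on it. Put $\tau(s)=1+\xi\varphi(s)$, where $\xi>0$ will be small.

Given $B\in\{0,1\}^{p\times p}$, let $s^a$ be the chosen codeword whose prefix is row $a$ of $B$. Define $u\in\mathbb R^N$ by $u_a=\|c_a\|^2\varphi(s^a)$ for $a\le p$, and by zero elsewhere. Then $\langle c_a,u\rangle=u_a$. For $(s,s')\in\mathcal C^2$, let

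$$Q_a(s,s')=\|\tau(s)s'-c_a-\xi u\|^2.$$

If $s'\ne c_a$, this tends to $\|s'-c_a\|^2\ge1$ as $\xi\to0$. If $s'=c_a$, it equals $\xi^2\|\varphi(s)c_a-u\|^2$. The latter is a strictly convex quadratic in $\varphi(s)$, minimized at

$$\varphi(s)=\langle c_a,u\rangle/\|c_a\|^2=\varphi(s^a).$$

There are finitely many $B$ and $a$. We can therefore fix one $\xi$ such that $(s^a,c_a)$ is always the unique minimizer of $Q_a$, and $|\tau-1|\le1/2$ on $\mathcal C$.

Next fix $\zeta>0$ so small that, for all $B$ and all $a,b\in[p]$, the function

$$Q_{ab}(s,s')=Q_a(s,s')+\zeta^2\|s-e_b\|^2$$

has the same minimizer. With $\Gamma_a=Q_a(s^a,c_a)+\zeta^2\|s^a\|^2$, we get

$$\min_{\mathcal C^2}Q_{ab}=\Gamma_a+\zeta^2(1-2B_{ab}).\tag{4}$$

### C.3 The Constraints

On variables $(s,v,t,t_0)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^p\times\mathbb R$, impose the following list, which does not depend on $B$:

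1. the four equations $s_j=0$, $s_j=1$, $v_j=0$, $v_j=\tau(s)$, for each $j\in[N]$;
2. $2N$ copies of $|\tau(s)-1|\le1/2$;
3. the expansion of the $3p$ equations $Hs=\sigma$, $Hv=\tau(s)\sigma$, $t=0$;
4. $q$ copies of $t_0=0$.

There are at most $64p+32p+6p+p=103p$ constraints.

A point that fails item 2 also fails at least $N$ equations on $s$, for a total of at least $3N$ violations. A point that satisfies item 2 has $\tau(s)\ne0$, and so fails at least $2N$ equations in item 1. Thus every point has at least $2N$ violations.

If a point has fewer than $2N+q$ violations, then items 2–4 all hold, and both $s$ and $v/\tau(s)$ belong to $\mathcal C$. Such a point has the form

$$z(s,s')=(s,\tau(s)s',0,0),\qquad(s,s')\in\mathcal C^2.$$

If $s,s'$ are Boolean codewords, $z(s,s')$ has exactly $2N$ violations. Changing its last coordinate adds exactly $q$.

### C.4 Reading the Matrix with Balls

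Let $k=33p+1$ and let $\rho>0$ be small. Identify $(s,v,t,t_0)$ with the point $(\rho\zeta s,\rho v,t,t_0)$ of Euclidean space $\mathbb R^k$. In these Euclidean coordinates, define

$$\alpha_{ab}=\rho\,(\zeta e_b,\ c_a,\ e_a,\ 0),\qquad\beta_B=\big(0,\ \rho\xi u,\ g,\ \sqrt{\mu^2-\|g\|^2}\big),$$

where $g_a=-\rho(1+\Gamma_a)/2$. The points $\alpha_{ab}$ do not depend on $B$. The squared distance from $\alpha_{ab}+\beta_B$ to $z(s,s')$ is

$$\rho^2Q_{ab}(s,s')+\|\rho e_a+g\|^2+\mu^2-\|g\|^2=\mu^2+\rho^2\big(Q_{ab}(s,s')-\Gamma_a\big).$$

Consider the ball of radius $\mu$ about $\alpha_{ab}+\beta_B$. By (4), it contains $z(s^a,c_a)$ if $B_{ab}=1$, and it contains no point $z(s,s')$ if $B_{ab}=0$. In either case, replacing the last coordinate of $z(s^a,c_a)$ by that of the centre gives a point at distance $O(\rho)$ from the centre. For small $\rho$, it follows that

$$\text{the least number of violations in this ball is }2N+q(1-B_{ab}).\tag{5}$$

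### C.5 The Classifiers

Let $d'=d-2k\ge d/2$, and take any matrices $B^1,\dots,B^{d'}$. Let $E$ be the $k\times d'$ matrix with columns $(2/\mu_x)(\beta_{B^i}-\mu e_k)$. Both $E$ and the points $\alpha_{ab}$ tend to zero with $\rho$. Fix $\rho$ so that, for all choices of the matrices, (5) holds, $\|E\|_{\rm op}\le1/2$ and $\|\alpha_{ab}\|\le\mu_x/4$. Define

$$\Phi=\Big[\ \tfrac12I_k\ \Big|\ E\ \Big|\ \big(\tfrac34I_k-EE^\top\big)^{1/2}\Big],\qquad x_{iab}=\big(2\alpha_{ab},\ \tfrac{\mu_x}2e_i,\ 0\big).$$

Then $\|x_{iab}\|\le\mu_x$ and $\Phi\Phi^\top=I_k$. Hence $x\mapsto\Phi x+\mu e_k$ maps the attack ball about $x_{iab}$ onto the ball of radius $\mu$ about $\alpha_{ab}+\beta_{B^i}$.

By Lemma 1, one slack $\eta>0$ preserves (5) for all these finitely many balls. Form the labels (1) and compose them with this affine map. The result has rank at most $k\le R$ and has $m_0\le206p\le m$ labels. Repeat each label $\lfloor m/m_0\rfloor$ times, and give the remaining labels a constant score.

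By (5), the loss at $x_{iab}$ is $\ell_0+\gamma B^i_{ab}$, where $\ell_0$ is fixed and

$$\gamma=\frac{q\lfloor m/m_0\rfloor}m\ge\frac q{2m_0}\ge\frac1{4000\cdot412}.$$

The $d'p^2$ bits $B^i_{ab}$ are arbitrary. Pairing the inputs therefore realizes all patterns $\Lambda_\nu$ with $D=\lfloor d'p^2/2\rfloor\ge cdR^2$. ∎

## D Proof of Theorem 3

Let $p=2^L$ be the largest power of two with $135p\le R$, so $L\ge1$. Apply Lemma 2 with $8p$ in place of $p$. Now $N=128p$ and $q=\lfloor p/500\rfloor+1\le p$.

### D.1 The Labels

Write a point of $\mathbb R^R$ as $z=(\kappa,u,\omega)$, with three kinds of coordinates:

- The *controls* $\kappa$ are $\lambda$, $\kappa_0$, and one coordinate $\kappa_T$ for each of the $4L+4$ tests below.
- The *data* are $u=u^0\in\mathbb R^p$.
- The *witness* $\omega$ consists of $u^l\in\mathbb R^{p/2^l}$ for $l\in[L]$, a vector $s\in\mathbb R^N$, and all unused coordinates.

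These fit, because $130p+4L+5\le135p$. The tests are the following lists of constraints.

1. For each $l\in[L]$, there are four linear tests. Each says that $u^l$ equals the left or the right half of $u^{l-1}$, multiplied by $1$ or by $2^{2^{l-1}}$.
2. One linear test says that $Hs=\lambda\sigma$.
3. The Boolean test contains $s_j=0$ and $s_j=\lambda$ for every $j\in[N]$.
4. For each $o\in\{\pm1\}$, a final test contains $q$ copies of
$$|u^L-\iota(s)-o\lambda/4|\le1/4,\qquad\iota(s)=\sum_{j\le8p}2^{j-1}s_j-2^{8p-1}\lambda.$$

To implement a linear test, delete redundant equations. If $k$ equations remain, repeat their expansion $\lceil p/k\rceil$ times. This uses $O(p)$ constraints, and failing the test violates at least $p$ of them.

For each constraint $|f|\le\theta$ in a test $T$, introduce the two linear forms $\kappa_T\pm f$. Add two groups of *monitor* forms:

- **(M1)** the expansion of the $R-p$ non-data coordinates, with $\kappa_0$ listed first;
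- **(M2)** the forms $\kappa_0+f$, where $f$ runs over the expansion of the $p$ data coordinates.

The resulting list has $m_0=O(RL)$ entries, so $m_0\le m$ when the constant in the theorem is large enough. Repeat each entry $\lfloor m/m_0\rfloor$ times, and fill the remaining places with copies of a monitor. Call the resulting forms $g_1,\dots,g_m$. Set

$$\varpi=\frac{\lfloor m/m_0\rfloor}m\ge\frac1{2m_0},\qquad\ell_0=1-(N+q)\varpi,\qquad\gamma=q\varpi.$$

We need two properties of these forms.

**(P1)** The distinct forms are covered by $S=O(L)$ bases of the dual of $\mathbb R^R$. Indeed, split the forms of a linear test by the sign in $\kappa_T\pm f$ and by the two halves of the expansion. This gives four independent sets. Each other test and each monitor group is also covered by at most four independent sets. Extend these sets to bases.

**(P2)** In each form, the nonzero data coefficients have a common sign. Data occur only in the first-level tests and in (M2), and all expansion coefficients are positive.

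### D.2 Queries

A query is a triple $(a,b,o)\in[p]\times\{0,\dots,p-1\}\times\{\pm1\}$. At each level it activates one test, chosen so that together these tests say $u^L=2^bu_a$. It also activates tests 2 and 3 and the final test $o$.

Its control vector $\kappa(a,b,o)$ has $\lambda=1$. It has $\kappa_T=\theta+\eta$ for each active test of width $\theta$. Its other coordinates, including $\kappa_0$, equal $\Theta$. We now choose $\eta$ small and then $\Theta$ large.

**Soundness.** For a sign matrix $B=(B_{ab})$, define $u^B\in(0,1)^p$ by binary digits. Digit $b+1$ of $u^B_a$ is $1$ exactly when $B_{ab}=1$. Digit $p+1$ is $1$, and all later digits are $0$. Then

$$2^bu^B_a\notin\mathbb Z+o/4+[-1/4,1/4]\qquad\text{when }o=B_{ab}.$$

Fix $u=u^B$ and $\lambda=1$. Every witness violates at least $N$ constraints of the Boolean test. If it violates fewer than $N+q$ active constraints, then all other active tests hold and $s\in\mathcal C$. By Lemma 2, $\iota(s)$ is then an integer. This is impossible when $o=B_{ab}$.

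By Lemma 1, we can fix $\eta>0$ such that, for all $B$, all queries and all witnesses,

$$\text{at least }N+q\,\mathbf 1[o=B_{ab}]\text{ active constraints have }|f|>\theta+2\eta.\tag{6}$$

**Completeness.** Now let $u$ be any vector with $\|u\|_\infty\le2^{6p}$. Given $(a,b)$, compute $u^1,\dots,u^L$ from the active tests. Then $|u^L|\le2^{7p-1}$. By Lemma 2(a), there is a Boolean codeword $s$ for which $\iota(s)$ is an integer nearest to $u^L$. Set the unused coordinates to zero.

This witness satisfies all active linear tests, and satisfies the final test for at least one $o$. Its norm is bounded by a number $K$ depending only on $p$.

Choose $\Theta>1+\eta$ so large that all monitors and all forms of inactive tests are at least $\eta$ at all these points. This is possible for the monitors because they have coefficient $1$ on $\kappa_0$ and nonnegative coefficients on the other controls. We obtain

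$$\frac1m\#\{j:g_j(\kappa(a,b,o),u,\omega)\ge\eta\}\ \ge\ \begin{cases}\ell_0&\text{for both }o,\\ \ell_0+\gamma&\text{for at least one }o.\end{cases}\tag{7}$$

### D.3 The Distributions

Write inputs as $(z,x')\in\mathbb R^R\times\mathbb R^{d-R}$. Let $Z_{(i,a,b),o}$ be the example with input $((\kappa(a,b,o),0,0),e_i)$ and all true labels $-1$. There are $D=(d-R)p^2\ge cdR^2$ pairs of examples. Define $M_\nu$, $\Lambda_\nu$ and $\delta$ as in C.1.

View $\nu$ as a list of sign matrices $B^1,\dots,B^{d-R}$. The benchmark $h_\nu\in\mathcal H_R^0$ has scores

$$g_j\Big(z+\sum_ix_i'\,(0,u^{B^i},0)\Big).$$

An invertible diagonal change of input coordinates preserves $\mathcal H_R^0$. By stretching the witness coordinates and shrinking all the others, we may assume two things about the attack set:

- It contains every perturbation of norm at most $K$ supported on the witness coordinates.
- The non-witness part of any allowed perturbation changes each score of each $h_\nu$ by at most $\eta$.

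The same can be arranged for any norm, and also when the second property is required for a larger budget. Apart from boundedness and the presence of zero, we use no other property of the attack set. This will give the last two claims of the theorem.

Each constraint counted in (6) has a form with value below $-\eta$. The corresponding labels stay right under the non-witness part of the attack. Therefore

$$\ell_{h_\nu}\le\Lambda_\nu\quad\text{on all the examples }Z_{(i,a,b),o}.\tag{8}$$

We add two distributions that do not depend on $\nu$. They use a small number $\zeta>0$, chosen in D.4, and a large number $\Gamma$, chosen last.

**The distribution $F_1$.** Choose one of the $S$ bases $(f_1,\dots,f_R)$ uniformly. Draw $z$ by making the values $f_l(z)$ independent and uniform on $\{\pm\alpha_l,\pm\alpha_l'\}$. Here $\alpha_l\in[1,2]$ and $\alpha_l'\in[2/\zeta,3/\zeta]$ are fixed generically, so that no $g_j$ vanishes on the support. Return the input $\Gamma(z,0)$ with labels $y_j=\operatorname{sgn}g_j(z)$.

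**The distribution $F_2$.** Fix a vector $z^\circ$ of non-data coordinates at which no form $g_j$ without data coefficients vanishes. Let $z^*$ have all data coordinates equal to $2$ and non-data part $\zeta z^\circ$. Choose $i$ and a sign uniformly. Return the input $\Gamma(\pm z^*,e_i)$ with labels $\pm\operatorname{sgn}g_j(z^*)$.

By (P2), for small $\zeta$ we have $|g_j(z^*)|>|g_j(0,u^B,0)|$ for all $j$ and $B$. So, before attack, every $h_\nu$ is strictly right on the finite supports of $F_1$ and $F_2$. For large $\Gamma$ it remains right under every attack.

Finally, put

$$\pi=\frac{p\varpi}{64S},\qquad P_\nu=\pi M_\nu+\frac{1-\pi}2(F_1+F_2).$$

By (8),

$$A_{P_\nu}(h_\nu)\le\pi\,\mathbb E_{M_\nu}\Lambda_\nu.\tag{9}$$

### D.4 Decoding an Arbitrary Classifier

Take any $h\in\mathcal H_R^0$, and write $h_j(z,x')=\tilde g_j(z)+\langle v_j,x'\rangle$. In this subsection, the constants in $O(\cdot)$ may depend on the forms, on $K$ and on $\Theta$. They do not depend on $h$, $\zeta$ or $\Gamma$. Thus one sufficiently small $\zeta$ will work for all $h$.

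**The cost of changing a form.** For each $j$, fix a basis from (P1) that contains $g_j$, and expand $\tilde g_j$ in it. Call $j$ *good* if the coefficient $c_*$ of $g_j$ is positive and all other coefficients have absolute value at most $\zeta c_*$. Let $\phi$ be the fraction of labels that are not good.

Suppose $j$ is not good, and condition on $F_1$ choosing its basis. If $c_*\le0$, symmetry of the other terms makes $j$ wrong with probability at least $1/2$.

Otherwise, some other basis form $f_l$ has a coefficient $c_l$ with $|c_l|>\zeta c_*$. With probability $1/4$, the value $g_j(z)$ has its small magnitude and $f_l(z)$ has its large magnitude. Then $|c_lf_l(z)|>c_*|g_j(z)|$. Given this and $y_j$, the term $y_jc_lf_l(z)$ is negative with probability $1/2$. Independently, $y_j$ times the sum of the remaining $R-2$ terms is nonpositive with probability at least $1/2$. So $j$ is wrong with probability at least $1/16$.

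The attacker may use $r=0$, and hence

$$A_{F_1}(h)\ge\phi/(16S).\tag{10}$$

Rescaling scores by positive numbers changes neither the loss nor the rank. We may therefore assume that $\tilde g_j=g_j+O(\zeta)$ for every good $j$.

**The cost of a large column.** Let $\psi_i$ be the fraction of labels that are wrong, without attack, on at least one of the two examples of $F_2$ with index $i$. Let $\bar\psi$ be the average of the $\psi_i$. Then

$$A_{F_2}(h)\ge\bar\psi/2.\tag{11}$$

A label that is right on both examples satisfies $|v_{ji}|<|\tilde g_j(z^*)|$.

**Using the rank.** Suppose that $\phi+\psi_i<p\varpi$. Then fewer than $p$ monitors lack a copy that is both good and right on these two examples. Choose such copies of $R-p$ distinct forms from (M1) and $p$ distinct forms from (M2).

These $R$ forms are a basis. For small $\zeta$, the corresponding $\tilde g_j$ are also a basis, with uniformly bounded inverse. The first $R$ columns of the weight matrix thus have rank $R$. The whole matrix has rank at most $R$, so there is $\beta\in\mathbb R^R$ with

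$$v_{ji}=\tilde g_j(\beta)\quad\text{for every }j\in[m].$$

For the chosen labels, $|\tilde g_j(\beta)|<|\tilde g_j(z^*)|$. This first gives $\beta=O(1)$, and then

$$|g_j(\beta)|\le|g_j(z^*)|+O(\zeta).$$

The chosen forms from (M1) now show that $\beta=(0,u,0)+O(\zeta)$, where $u$ is the data part of $\beta$. The chosen forms from (M2) show that

$$\Big|\sum_{l=1}^pu_lt^{l-1}\Big|\le2p+O(\zeta)\le3p$$

at $p$ nodes $t\in(0,1]$ spaced at least $1/(2p)$ apart.

Apply Lagrange interpolation at these nodes. Each numerator has coefficients of absolute value at most $2^{p-1}$. Number the nodes $l=0,\dots,p-1$ in increasing order. The $l$-th denominator has absolute value at least $l!\,(p-1-l)!/(2p)^{p-1}$. Hence

$$\|u\|_\infty\le3p\,(4p)^{p-1}\sum_{l=0}^{p-1}\frac1{l!\,(p-1-l)!}=\frac{3p\,(8p)^{p-1}}{(p-1)!}\le3p\,8^{p-1}e^p\le2^{6p}.$$

So (7) applies to $u$. Attack $Z_{(i,a,b),o}$ with the witness $\omega$ from (7). Each good label then has score

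$$\tilde g_j\big((\kappa(a,b,o),0,\omega)+\beta\big)=g_j(\kappa(a,b,o),u,\omega)+O(\zeta).$$

Take $\zeta$ so small that the error is below $\eta$. The loss of $h$ is then at least $\ell_0-\phi$ for both values of $o$, and at least $\ell_0+\gamma-\phi$ for one of them. Define $\hat\nu_{iab}$ to be the negative of that value of $o$.

If instead $\phi+\psi_i\ge p\varpi$, set $\hat\nu_{iab}=1$. In both cases,

$$\ell_h(Z_{(i,a,b),o})\ge\Lambda_{\hat\nu}(Z_{(i,a,b),o})-\frac{\phi+\psi_i}{p\varpi}.\tag{12}$$

In the first case this follows from $p\varpi\le1$. In the second, the right side is nonpositive. The vector $\hat\nu$ is determined by $h$ alone.

### D.5 Completing the Proof

We have $(1-\pi)/2\ge1/4$, and $i$ is uniform under $M_\nu$. Combining (10), (11) and (12) gives

$$A_{P_\nu}(h)\ge\pi\,\mathbb E_{M_\nu}\Lambda_{\hat\nu}-\frac{\phi+\bar\psi}{64S}+\frac\phi{64S}+\frac{\bar\psi}8\ge\pi\,\mathbb E_{M_\nu}\Lambda_{\hat\nu}.$$

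Subtract (9) and use (3):

$$A_{P_\nu}(h)-A_{P_\nu}(h_\nu)\ge\pi\gamma\delta\,d_H(\hat\nu,\nu)/D.$$

Apply this to the learner's output. By Lemma 3, for some $\nu$ the expected excess attackability is at least $\pi\gamma\delta/4$. Finally, $p>R/270$, $q>p/500$, $m_0=O(RL)$ and $S=O(L)$, all with absolute constants. Therefore

$$\gamma\ge c/L,\qquad\pi\ge c/L^2,\qquad\delta\ge c\,\varepsilon_n.$$

Since $L\le\log_2R$, the theorem follows. ∎
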